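\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\NN{\mathcal{N}}
\def\OO{\mathcal{O}}
\def\QQ{\mathcal{Q}}
\def\II{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\begin{center}
{\LARGE\bf Moment estimation for a tempered fractional Brownian motion with drift: all parameters and all sampling steps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent{\bf Abstract.}~~The process $X_t=\mu t+\sigma B_{H,\lambda}(t)$, where $B_{H,\lambda}$ is a tempered fractional Brownian motion, is observed at times $0,\alpha,\dots,N\alpha$. El Omari and Nadarajah obtained consistency and asymptotic normality of a moment estimator of $(\sigma^2,H,\lambda)$ for $H>1/2$, restricted $\lambda$ and large fixed $\alpha$. By a total positivity argument we prove both properties on all of $(0,\infty)^3$ and for every $\alpha>0$. We then let $\alpha$ depend on $N$. Three moments suffice whenever $N\alpha\to\infty$ and $N(1+\alpha)^{2H-1}e^{-4\lambda\alpha}\to\infty$, and otherwise no estimator is locally uniformly consistent. Throughout this range, a single estimator without tuning constants attains the local asymptotic minimax bound. The drift is estimated efficiently too, at rate $N^{3/2}$ rather than $N$ for a fixed step.

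\section{Introduction}\label{S1}

The tempered fractional Brownian motion (tfBm) $B_{H,\lambda}$ of Meerschaert and Sabzikar \cite{MS} is a Gaussian process with stationary increments. The index $H>0$ governs its local regularity, and $\lambda>0$ sets the time scale beyond which dependence dies out. It serves as a model for wind speed and geophysical flows \cite{BDS}. We consider
\begin{equation}\label{model}
X_t=\mu t+\sigma B_{H,\lambda}(t),\qquad \mu\in\R,\quad \theta=(\sigma^2,H,\lambda)\in\Theta:=(0,\infty)^3,
\end{equation}
and estimate $\mu$ and $\theta$ from $X_{k\alpha}$, $0\le k\le N$.

The obstacle for moment methods is to show that finitely many moments determine $\theta$. The wavelet estimator of \cite{BDS} is analysed under an identifiability assumption that is supported numerically. The generalized method of moments of Barboza and Viens \cite{BV} needs a similar assumption. El Omari and Nadarajah \cite[Theorems 2 and 3]{EN} apply that method to \eqref{model} with three filters. They obtain strong consistency and asymptotic normality on compact rectangles on which
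\begin{equation}\label{old}
H>1/2,\qquad \lambda<e^{(\psi(H)+\psi(H+1/2))/2},
\end{equation}
where $\psi$ is the digamma function, for a fixed step $\alpha$ above a very large threshold $\alpha^*$. In \cite[Remark 1]{EN} they indicate how $H<1/2$ and small steps might be handled, and leave identifiability at a given step open.

We improve their result in three ways.
\begin{itemize}
\item The same estimator is strongly consistent and asymptotically normal for every $\theta\in\Theta$ and every $\alpha>0$, with no compactness assumption (Theorem \ref{T2}).
\item For steps depending on $N$, we find the exact condition under which $\theta$ can be recovered, and show that three moments suffice under that condition (Theorems \ref{T3} and \ref{T4}). For growing steps the rates are slower than $\sqrt N$ and the limit law has rank one.
\item One estimator is asymptotically efficient for all these steps and all $\theta\in\Theta$ (Theorem \ref{T5}). For growing steps, the asymptotic variance of the estimator of \cite{EN} is $649/72$ times the optimal one.
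\end{itemize}

Likelihood methods have a longer history. For a fixed step their efficiency is classical \cite{Dz}, and general sufficient conditions for local asymptotic normality of Gaussian arrays are given in \cite{CM}. A tfBm is a Mat\'ern process minus its initial value. For that model on a bounded window, $\lambda$ cannot be estimated \cite{Zh}, and efficient estimation of the other two parameters is treated in \cite{SW,Ca2}. To our knowledge, neither identification from three moments at every step nor the theory for growing steps was available.

Several ideas are borrowed. Our key determinant inequality is a strict instance of the total positivity of convolutions found by Karlin and Proschan \cite{KP}. Counting zeros of exponential sums is used for identification in mixed fractional models in \cite{Cai}. Differences of order greater than $H+1/4$ come from Istas and Lang \cite{IL}, and the efficiency of least squares for trends at a fixed step from Grenander \cite{Gr}. One-step correction is Le Cam's device; it is applied to a moment estimator on a bounded window in \cite{Ca2}.

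Section \ref{S2} introduces the sample moments and the sampling schemes. Section \ref{S3} treats the drift, Section \ref{S4} the moment estimators and Section \ref{S5} the efficient estimator. Section \ref{S6} concludes. The appendices contain the technical lemmas and the proof of identifiability.

We write $\av{\phi}=\frac1{2\pi}\int_{-\pi}^{\pi}\phi$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $C$ do not depend on $N$, and $a\asymp b$ means $a/C\le b\le Ca$. The notation $Y_N\approx\NN(0,V_N)$ means that $V_N$ is bounded and that $Y_N\overset{\mathcal L}{\to}\NN(0,V)$ along every subsequence on which $V_N\to V$.

\section{Preliminary results}\label{S2}

Let $B$ be a two-sided Brownian motion. By the definition of the tfBm,
\[
X_t=\mu t+U_t-U_0,\qquad U_t=\sigma\int_{-\infty}^t e^{-\lambda(t-x)}(t-x)^{H-1/2}B(dx).
\]
The sequence $Z_k=U_{k\alpha}$ is stationary. Put $\xi=\lambda\alpha$ and $A=\sigma^2\Gamma(H+1/2)^2\alpha^{2H}$. The kernel has Fourier transform $\Gamma(H+1/2)(\lambda+ix)^{-H-1/2}$. Hence $\gamma_k:=\E Z_0Z_k=\av{f\cos k\omega}$, where
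\begin{equation}\label{f}
f(\omega)=A\sum_{j\in\Z}\bigl(\xi^2+(\omega+2\pi j)^2\bigr)^{-H-1/2}.
\end{equation}
The It\^o isometry gives $\gamma_0=\sigma^2\Gamma(2H)(2\lambda)^{-2H}$ and $\rho_k:=\gamma_k/\gamma_0=\rho(H,k\xi)$ for $k\ge0$, with
\begin{equation}\label{rho}
\rho(H,x)=\frac{e^{-x}}{\Gamma(2H)}\int_0^\infty e^{-u}u^{H-1/2}(u+2x)^{H-1/2}\,du.
\end{equation}

A \emph{filter} is a real vector $a=(a(0),\dots,a(l))$, and its \emph{gain} is $w_a(\omega)=|\sum_j a(j)e^{ij\omega}|^2$. Let $e_0,\dots,e_N$ be the residuals of the least squares regression of $X_{k\alpha}$ on $(1,k\alpha)$. They are also the residuals of $Z_k$, so their law does not involve $\mu$. Set
\[
\widehat v_a=\frac1{N+1-l}\sum_{k=0}^{N-l}\Bigl(\sum_{j=0}^l a(j)e_{k+j}\Bigr)^2,\qquad v_a(\theta)=\av{w_af}.
\]
If $a$ annihilates linear sequences, $e_k$ may be replaced by $X_{k\alpha}$ or by $Z_k$. The difference $\Delta^p$ of order $p\ge0$ has gain $s^p$, where $s(\omega)=2-2\cos\omega$. For this filter we write $\widehat m_p$ and $m_p$.

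Let $0\le p_1<p_2<p_3$ be integers. Three filters form a \emph{triple of type} $(p_1,p_2,p_3)$ if their gains $w_1,w_2,w_3$ have the same linear span as $s^{p_1},s^{p_2},s^{p_3}$. We collect their moments in vectors $\widehat v$ and $v(\theta)$. In \cite{EN}, the filters $(0,1,0,-1)$, $(0,1,-2,1)$ and $(1,-1,-1,1)$ act on second differences. The resulting gains are
\begin{equation}\label{ENtriple}
s^3(4-s),\qquad s^4,\qquad s^4(4-s),
\end{equation}
so this is a triple of type $(3,4,5)$.

A \emph{scheme} consists of steps $\alpha_N\to\alpha_\infty\in[0,\infty]$ and true parameters $\theta_N\to\theta_\infty=(\sigma_\infty^2,H_\infty,\lambda_\infty)\in\Theta$. It is \emph{dense} if $\alpha_\infty=0$, \emph{sparse} if $\alpha_\infty=\infty$, and \emph{regular} otherwise. By passing to subsequences, results for schemes cover arbitrary steps and arbitrary parameters in a compact set. We usually drop the index $N$ from $\alpha,\xi,H,f,\rho_k$ and similar quantities.

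In a regular or sparse scheme, every triple is called \emph{admissible}. In a dense scheme, the admissible triples are
\begin{equation}\label{adm}
(\Delta^0,\Delta^p,\Delta^{p+1}),\qquad p\ge2,\quad p>H_\infty+1/4.
\end{equation}
Thus \eqref{adm} is admissible in all three cases.

\begin{lemma}\label{Lf}
We have $\sup f=f(0)$. In a dense scheme, $f\asymp A(\xi+|\omega|)^{-2H-1}$ on $[-\pi,\pi]$. Otherwise $f$ converges uniformly to a positive continuous function $f_\infty$, which in a sparse scheme is the constant $\lim\gamma_0$. If $N\alpha\to\infty$, then $f(x/N)/f(0)\to1$ for each $x$, and
\begin{equation}\label{temper}
f(\omega)\le C(1+N|x|)^Cf(\omega+x)\qquad(\omega,x\in\R).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because all $\gamma_k$ are positive. In a dense scheme the terms with $j\ne0$ in \eqref{f} have a bounded sum on $[-\pi,\pi]$. This gives the order of $f$, and the last two claims follow from $N\xi\to\infty$. In a regular scheme, uniform convergence follows from \eqref{f}, and in a sparse one from Lemma \ref{Lrho}. The last two claims are then immediate.
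\end{proof}

Let $\widetilde v$ be defined like $\widehat v$ with $Z_k$ in place of $e_k$, and let $\Omega_N=\Cov(\widetilde v)$. Put
\[
E_N=\diag\bigl(\gamma_0/\sqrt{N\xi},\,A/\sqrt N,\,A/\sqrt N\bigr)
\]
in a dense scheme, and $E_N=N^{-1/2}\Id$ otherwise.

\begin{lemma}\label{Lmom}
If $N\alpha\to\infty$ and the triple is admissible, then
\[
E_N^{-1}\bigl(\widehat v-v(\theta_N)\bigr)\approx\NN(0,E_N^{-1}\Omega_NE_N^{-1}).
\]
In regular and sparse schemes, $\E|\widehat v-v(\theta_N)|^4=\OO(N^{-2})$ and $N\Omega_N\to(2\av{w_iw_jf_\infty^2})_{i,j}$.
\end{lemma}

\begin{proof}
Consider one filter $a$, with $n=N+1-l$ and corresponding entry $\varepsilon$ of $E_N$. The covariance matrix $T$ of the $n$ filtered values of $Z$ satisfies $\|T\|\le\sup w_af$ and $\|T\|_F^2\le n\av{w_a^2f^2}$. Now $\widetilde v_a/\varepsilon$ is a quadratic form in a standard Gaussian vector, whose nonzero eigenvalues are those of $T/(n\varepsilon)$. By Lemma \ref{Lquad}, the first claim holds for $\widetilde v$ provided that
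\begin{equation}\label{twoconds}
\sup w_af=o(N\varepsilon),\qquad \av{w_a^2f^2}=\OO(N\varepsilon^2).
\end{equation}
This is clear when $f$ is bounded. In a dense scheme, Lemma \ref{Lf} gives $f(0)\asymp\gamma_0/\xi$ and $\av{f^2}\asymp\gamma_0^2/\xi$, which proves \eqref{twoconds} for $\Delta^0$. For the other two filters, $w_af\le CA(\xi+|\omega|)^{\epsilon-1/2}$ with some $\epsilon\in(0,1/2)$, which again gives \eqref{twoconds}.

Next, $Z_k-e_k=b_0+b_1k/N$, where $b_0,b_1$ are centered Gaussian variables with variance $\OO(f(0)/N)$. In a dense scheme only the first moment is affected by detrending. By orthogonality it changes by the mean square of $Z_k-e_k$, which is $\OO_\P(\gamma_0/(N\xi))=o_\P(\varepsilon)$. In the other schemes, $\widehat v_a-\widetilde v_a$ is a sum of boundedly many products of two centered Gaussian variables with variance $\OO(1/N)$. It is therefore $\OO(1/N)$ in $L^4$. This proves the first claim, and with Lemma \ref{Lquad} the fourth moment bound.

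Finally, $N(\Omega_N)_{ij}=2\sum_k\beta_{N,k}c_{ij}(k)^2$, where $c_{ij}$ is the cross-covariance of the two filtered sequences and the weights $\beta_{N,k}$ are bounded and tend to $1$. Since $f\to f_\infty$ uniformly, $c_{ij}$ converges in $\ell^2$. Parseval's identity gives the limit.
\end{proof}

\section{Estimation of the drift parameter $\mu$}\label{S3}

The estimator $X_{N\alpha}/(N\alpha)$ of \cite[Theorem 1]{EN} has variance of order $N^{-2}$ at a fixed step. We use instead the slope $\widehat\mu$ of the regression of $X_{k\alpha}$ on $(1,k\alpha)$. Although $X_0=0$, the intercept matters, because it absorbs $U_0$.

\begin{theorem}\label{T1}
In any scheme with $N\alpha\to\infty$, the estimator $\widehat\mu$ is Gaussian and unbiased, and
\[
\Var(\widehat\mu)\sim\frac{12f(0)}{\alpha^2N^3}\sim\frac1{I_\mu},
\]
where $I_\mu$ is the Fisher information for $\mu$ when $\theta$ is known.
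\end{theorem}

\begin{proof}
We have $\widehat\mu-\mu=\sum_k(k-N/2)Z_k\big/\bigl(\alpha\sum_k(k-N/2)^2\bigr)$. The Cram\'er--Rao inequality and $\sup f=f(0)$ give
\[
1/I_\mu\le\Var(\widehat\mu)\le12f(0)/(\alpha^2N^3).
\]
It remains to bound $I_\mu$ from above. In this Gaussian shift model,
\[
I_\mu=\sup\Bigl\{\frac{\alpha^2(\sum_kkc_k)^2}{\av{|P|^2f}}:\ P(\omega)=\sum_{k=0}^Nc_ke^{ik\omega}\not\equiv0,\ c_k\in\R,\ \sum_kc_k=0\Bigr\}.
\]
Take a real $\chi\in C_c^\infty(\R)$ with $\chi(y)=y-1/2$ on $[0,1]$, and let $F_\chi$ be as in Lemma \ref{Lcomp}. Then $\sum_kkc_k=N\av{P\overline{F_\chi}}$, so $I_\mu\le\alpha^2N^2\av{|F_\chi|^2/f}$ by the Cauchy--Schwarz inequality. The Riemann sums $F_\chi(x/N)/N$ converge to $\int\chi(y)e^{ixy}dy$. Lemmas \ref{Lf} and \ref{Lcomp}(i), dominated convergence and Plancherel's identity yield
\[
\frac{f(0)}N\av{|F_\chi|^2/f}=\frac1{2\pi}\int_{-N\pi}^{N\pi}\Bigl|\frac{F_\chi(x/N)}N\Bigr|^2\frac{f(0)}{f(x/N)}\,dx\longrightarrow\int\chi^2.
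\]
The last integral can be made arbitrarily close to $1/12$.
\end{proof}

\section{Estimation of the noise parameters $(\sigma^2,H,\lambda)$}\label{S4}

Fix a triple and let $\widehat\QQ_N(\theta)=|\widehat v-v(\theta)|^2$. For the triple \eqref{ENtriple} this is the contrast of \cite{EN}, up to a shift of $N$ by $2$. We define $\widehat\theta_N$ as the solution of $v(\theta)=\widehat v$, which is unique by the next theorem. Here and below, an estimator is set equal to $(1,1,1)$ when its defining formula does not apply.

\begin{theorem}\label{T2}
Fix any $\alpha>0$, any true value $\theta\in\Theta$ and a triple of any type.
\begin{itemize}
\item[\rm(i)] The map $v$ is a smooth diffeomorphism of $\Theta$ onto an open subset of $\R^3$.
\item[\rm(ii)] Almost surely, for all large $N$, $\widehat\theta_N$ is the unique minimizer and the only critical point of $\widehat\QQ_N$ on $\Theta$. Moreover, $\widehat\theta_N\to\theta$ almost surely.
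\item[\rm(iii)] With $J=\nabla v(\theta)$ and the positive definite matrix $\Omega=(2\av{w_iw_jf^2})_{i,j}$,
\[
\sqrt N(\widehat\theta_N-\theta)\overset{\mathcal L}{\longrightarrow}\NN(0,J^{-1}\Omega J^{-\top}).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The minimizer over a compact subset of $\Theta$ with $\theta$ in its interior eventually equals $\widehat\theta_N$. It has the same limits and, being bounded, also converges in $L^2$. Hence the consistency and asymptotic normality in \cite[Theorems 2 and 3]{EN} hold without \eqref{old} and with $\alpha^*=0$. For comparison, the threshold produced in \cite[Appendix B1]{EN} satisfies, in the notation used there, $\lambda\alpha^*\ge e^{M^*+M_2/3}$ with $M^*>-2$ and $M_2\ge2880\log4$. It thus exceeds $e^{1000}/\lambda$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T2}]
The vector $v$ is an invertible linear transform of $(m_{p_1},m_{p_2},m_{p_3})$, so (i) follows from Lemma \ref{Linj}. By Lemma \ref{Lmom} and the Borel--Cantelli lemma, $\widehat v\to v(\theta)$ almost surely. Thus $\widehat v$ eventually lies in the open set $v(\Theta)$, and $\widehat\theta_N=v^{-1}(\widehat v)\to\theta$. The gradient $2(\nabla v)^\top(v-\widehat v)$ of $\widehat\QQ_N$ vanishes only where $v=\widehat v$, since $\nabla v$ is invertible. This proves (ii). Lemma \ref{Lmom} and the delta method give (iii), and $\Omega$ is positive definite because $w_1f,w_2f,w_3f$ are linearly independent.
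\end{proof}

Now let the step vary. The relevant condition is
\begin{equation}\label{C}
N\alpha\to\infty\qquad\text{and}\qquad N\rho_2^2\to\infty.\tag{C}
\end{equation}
By Lemma \ref{Lrho}, its second half is equivalent to $N(1+\alpha)^{2H-1}e^{-4\lambda\alpha}\to\infty$. Define
\[
R_N=\frac1{\sqrt N}\times\begin{cases}
\diag\bigl(\log(1/\alpha),\,1,\,\alpha^{-1/2}\bigr)&\text{in a dense scheme},\\
\Id&\text{in a regular scheme},\\
\rho_2^{-1}\diag\bigl(1/\log\alpha,\,1/\log\alpha,\,1/\alpha\bigr)&\text{in a sparse scheme}.
\end{cases}
\]
Under \eqref{C} we have $R_N\to0$. Also put
\[
\kappa=\sigma_\infty^2\bigl(2\log\lambda_\infty-\psi(H_\infty)-\psi(H_\infty+1/2)\bigr).
\]

\begin{theorem}\label{T3}
Consider a scheme satisfying \eqref{C} and an admissible triple.
\begin{itemize}
\item[\rm(i)] We have $\P(\widehat v\in v(\Theta))\to1$. With $J_N=\nabla v(\theta_N)$,
\[
R_N^{-1}(\widehat\theta_N-\theta_N)\approx\NN(0,V_N),\qquad V_N=R_N^{-1}J_N^{-1}\Omega_NJ_N^{-\top}R_N^{-1}.
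\]
In dense and regular schemes, the diagonal entries of $V_N$ stay away from zero.
\item[\rm(ii)] The span of $w_1,w_2,w_3$ contains exactly one function of the form $w=\cos2\omega+\sum_{k\ge3}c_k\cos k\omega$. In a sparse scheme,
\[
R_N^{-1}(\widehat\theta_N-\theta_N)\overset{\mathcal L}{\longrightarrow}(\kappa,1,1)^\top\zeta,\qquad\zeta\sim\NN(0,\tau^2),\qquad\tau^2=1+\sum_{k\ge3}c_k^2.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{Rtau}
For type $(0,1,2)$ we have $\tau^2=1$. For the triple \eqref{ENtriple}, $w$ has degree $5$ and vanishes to order $6$ at the origin. This forces
\[
w=\cos2\omega-\tfrac94\cos3\omega+\tfrac53\cos4\omega-\tfrac5{12}\cos5\omega,\qquad\tau^2=\tfrac{649}{72}.
\]
The bound on $\lambda$ in \eqref{old} says precisely that $\kappa<0$. It marks where the limiting correlation between the estimators of $\sigma^2$ and $H$ changes sign, and is no barrier to identification.
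\end{remark}

\begin{proof}[Proof of Theorem \ref{T3}]
We use the local coordinates $\theta_N(h)$ and the matrices $M,L$ of Lemma \ref{Lchart}. By Lemma \ref{Lmom}, $Y_N=E_N^{-1}(\widehat v-v(\theta_N))$ is tight. Lemma \ref{Lchart}(d) shows that, with probability tending to one, $\widehat v=v(\theta_N(\widehat h))$ with $\widehat h=M^{-1}Y_N+o_\P(1)$. Since $v$ is globally injective, $\widehat\theta_N=\theta_N(\widehat h)$. By Lemma \ref{Lchart}(c),
\[
R_N^{-1}(\widehat\theta_N-\theta_N)=LM^{-1}Y_N+o_\P(1).
\]
The chain rule gives $R_N^{-1}J_N^{-1}E_N\to LM^{-1}$, so the normal approximation follows from Lemma \ref{Lmom}. In dense and regular schemes $L$ has no zero row, and Lemma \ref{Lscore}(iii) gives the claim on the diagonal.

In a sparse scheme, $M_{ij}/f_\infty$ is the coefficient of $\cos((j-1)\omega)$ in $w_i$. As $M$ is invertible, there is a unique $b$ for which $w=\sum_ib_iw_i$ has the stated form, and the last row of $M^{-1}$ is $b^\top/f_\infty$. By Lemma \ref{Lmom}, $b^\top Y_N/f_\infty$ has limiting variance $2\av{w^2}=\tau^2$. Since $L=-(\kappa,1,1)^\top(0,0,1)$, part (ii) follows.
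\end{proof}

Condition \eqref{C} holds exactly when the data separate $\theta$ from all other parameter values. Let $\P^N_\theta$ be the law of the data for a fixed $\mu$, and let $d_{TV}\in[0,1]$ be the total variation distance.

\begin{theorem}\label{T4}
Fix $\theta\in\Theta$ and any sequence of steps.
\begin{itemize}
\item[\rm(i)] If \eqref{C} holds at $\theta$, then $d_{TV}(\P^N_\theta,\P^N_{\theta'_N})\to1$ whenever $\theta'_N\to\theta'\in\Theta\setminus\{\theta\}$.
\item[\rm(ii)] If \eqref{C} fails at $\theta$, there are points $\theta'\ne\theta$ arbitrarily close to $\theta$ and sequences $\theta'_N\to\theta'$ with $\liminf d_{TV}(\P^N_\theta,\P^N_{\theta'_N})<1$. Hence no estimator is uniformly consistent on any neighbourhood of $\theta$, even if $\mu$ is known.
\end{itemize}
\end{theorem}

\begin{remark}
For $\alpha=c\log N$, condition \eqref{C} holds if and only if either $4\lambda c<1$, or $4\lambda c=1$ and $H>1/2$.
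\end{remark}

\begin{proof}[Proof of Theorem \ref{T4}]
(i) We may assume that the steps converge in $[0,\infty]$. If the limit is finite, \eqref{C} also holds along $\theta'_N$. The estimator based on \eqref{adm} with $p$ large is then consistent under both laws, which proves the claim.

If $\alpha\to\infty$, take any triple. By Lemma \ref{Lmom}, under each law $\widehat v$ is within $\OO_\P(N^{-1/2})$ of the corresponding value of $v$. So it suffices to show that $\sqrt N|v(\theta'_N)-v(\theta)|\to\infty$. If this quantity were bounded along a subsequence, Lemma \ref{Lchart}(c,d) and the injectivity of $v$ would give $\theta'_N\to\theta$ along it, a contradiction.

(ii) Suppose first that $N\alpha\le T$ along a subsequence. By \cite[Theorem 2]{Zh}, two centered Gaussian Mat\'ern processes with the same $H$ and the same value of $\gamma_0\lambda^{2H}$ have equivalent laws on $[0,T]$. Here $\gamma_0\lambda^{2H}=\sigma^2\Gamma(2H)4^{-H}$. We may therefore take $\theta'_N=(\sigma^2,H,\lambda')$ with any $\lambda'\ne\lambda$.

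Otherwise $N\rho_2^2$ is bounded along a subsequence, on which necessarily $\xi\to\infty$. Let $H'=H+\epsilon$ with $\epsilon>0$. By continuity we can choose $\xi'$ with $\rho(H',\xi')=\rho_1$. Put $\lambda'_N=\xi'/\alpha$, and choose the scale so that $\gamma'_0=\gamma_0$. Lemma \ref{Lrho} gives $\xi'/\xi\to1$, so
\[
\theta'_N\to\theta'=\bigl(\gamma_0(2\lambda)^{2H'}/\Gamma(2H'),\,H',\,\lambda\bigr),
\]
which is close to $\theta$ for small $\epsilon$. The same lemma gives $\rho'_2/\rho_2\asymp\xi^{-\epsilon}$ and $\sum_{k\ge2}(\rho_k+\rho'_k)=\OO(\rho_2)$. The covariances agree at lags $0$ and $1$, so the two spectral densities satisfy $\sup|f_{\theta'_N}/f_\theta-1|=\OO(N^{-1/2})$.

The eigenvalues $x_j$ of one covariance matrix of $(Z_0,\dots,Z_N)$ relative to the other are thus $1+\OO(N^{-1/2})$. The Kullback--Leibler divergence $K=\frac12\sum_j(x_j-1-\log x_j)$ is therefore bounded. The data are a function of $(Z_0,\dots,Z_N)$, so $1-d_{TV}\ge e^{-K}/2$ by \cite[Lemma 2.6]{Ts}.

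In both cases, a uniformly consistent estimator would provide tests between $\theta$ and $\theta'_N$ with both errors tending to zero, which is impossible.
\end{proof}

\section{An efficient estimator of $\sigma^2$, $H$ and $\lambda$}\label{S5}

To avoid assuming an upper bound on $H$, we select the order of differencing from the data:
\[
\widehat p=1+\min\{q:\ 2\le q\le N-2,\ \widehat m_{q+1}\ge\widehat m_q\}.
\]
Let $v$ and $\widehat\theta_N$ correspond to the triple $(\Delta^0,\Delta^{\widehat p},\Delta^{\widehat p+1})$. Let $S^W(\theta)$ and $I^W(\theta)$ be the score and Fisher information of the centered Gaussian vector $\mathbf W$ of second differences of the data. Define
\begin{equation}\label{star}
\theta_N^*=v^{-1}\Bigl(\widehat v+\nabla v(\widehat\theta_N)\,I^W(\widehat\theta_N)^{-1}S^W(\widehat\theta_N)\Bigr).
\end{equation}
This is a scoring step applied to the moments, which are asymptotically linear in the local parameter in all three schemes. Let $I_N(\theta)$ be the Fisher information of the full data when $\mu$ is known, and put $V_N^*=R_N^{-1}I_N(\theta_N)^{-1}R_N^{-1}$.

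\begin{theorem}\label{T5}
Consider any scheme satisfying \eqref{C}.
\begin{itemize}
\item[\rm(i)] We have $R_N^{-1}(\theta_N^*-\theta_N)\approx\NN(0,V_N^*)$. In a sparse scheme, $V_N^*\to(\kappa,1,1)^\top(\kappa,1,1)$. In the other schemes, the diagonal entries of $V_N^*$ stay away from zero.
\item[\rm(ii)] Let $\Psi\ge0$ be bounded and continuous, with convex symmetric sublevel sets. For any estimators $T_N$, even ones that use $\mu$,
\[
\lim_{c\to\infty}\liminf_{N\to\infty}\Bigl[\sup_{|R_N^{-1}(\theta-\theta_N)|\le c}\E_\theta\Psi\bigl(R_N^{-1}(T_N-\theta)\bigr)-\int\Psi\,d\NN(0,V_N^*)\Bigr]\ge0.
\]
For $T_N=\theta_N^*$, the bracket tends to zero for every $c$.
\end{itemize}
\end{theorem}

\begin{remark}
The rates in Theorem \ref{T3} are thus optimal, with the exception of the rate for $\sigma^2$ in a sparse scheme with $\kappa=0$, where the limit degenerates. By Remark \ref{Rtau}, in a sparse scheme a triple of type $(0,1,2)$ is efficient without any correction.
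\end{remark}

\begin{proof}[Proof of Theorem \ref{T5}]
\emph{Step 1: the selected order.} Fix $q\ge2$. In a dense scheme, Lemma \ref{Lf} shows that $s^qf\ge(s^qf)(\omega)/C$ on $[\omega,\omega+\xi]$ if $0\le\omega\le1$, and on $[\omega-\xi,\omega]$ if $1<\omega\le\pi$. Hence $\sup s^qf\le Cm_q/\min(\xi,1)$, a bound that is trivial in the other schemes. Consequently
\[
\Var(\widehat m_q)\le CN^{-1}\av{s^{2q}f^2}\le\frac{Cm_q^2}{N\min(\xi,1)},
\]
and $\widehat m_q/m_q\to1$ in probability.

Let $\bar f>0$ be the pointwise limit of $f/A$ off the origin in a dense scheme, and let $\bar f=f_\infty$ otherwise. For $q>H_\infty$, dominated convergence gives $m_{q+1}/m_q\to\av{s^{q+1}\bar f}/\av{s^q\bar f}$. This limit tends to $\max s=4$ as $q\to\infty$. So there is a constant $p_0$ with $\P(\widehat p\le p_0)\to1$.

In a dense scheme with $2\le q\le H_\infty$, Fatou's lemma gives $m_q/A\to\infty$, while $f/A$ is bounded outside each neighbourhood of $0$. Since $s(0)=0$, we get $m_{q+1}/m_q\to0$. Hence $\P(\widehat p>H_\infty+1)\to1$.

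In every scheme, then, the selected triple belongs to a fixed finite set of admissible triples with probability tending to one.

\emph{Step 2: proof of (i).} Fix one of these triples. Let $S(h)$ and $\II(h)$ be the score and information of $\mathbf W$ in the coordinates of Lemma \ref{Lchart}. As in the proof of Theorem \ref{T3}, $\widehat\theta_N=\theta_N(\widehat h)$ with $\widehat h$ tight. By the chain rule, the correction in \eqref{star} equals $\partial_h[v(\theta_N(h))]\,\II(h)^{-1}S(h)$ at $h=\widehat h$. By Lemmas \ref{Lchart}(b) and \ref{Lscore}, the argument $v^*$ of $v^{-1}$ in \eqref{star} satisfies
\[
E_N^{-1}\bigl(v^*-v(\theta_N)\bigr)=M\widehat h+M\II(0)^{-1}\bigl(S(0)-\II(0)\widehat h\bigr)+o_\P(1)=M\II(0)^{-1}S(0)+o_\P(1).
\]
Lemma \ref{Lchart}(c,d) now gives
\[
R_N^{-1}(\theta_N^*-\theta_N)=L\,\II(0)^{-1}S(0)+o_\P(1).
\]
The main term does not depend on the triple, so the expansion holds for the selected triple as well. By Lemmas \ref{Lchart}(c) and \ref{Lscore}(ii,iii), $V_N^*=L\,\II(0)^{-1}L^\top+o(1)$. All claims in (i) now follow from Lemma \ref{Lscore}.

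\emph{Step 3: proof of (ii).} Suppose that the lower bound fails. The bracket increases with $c$, so a diagonal choice gives $\epsilon>0$ and one subsequence along which, for every $c$, it is eventually below $-\epsilon$. Pass to a further subsequence with $\II(0)\to\II$. Integrating the expansion of Lemma \ref{Lscore}(i) for the full data gives, for every $h$,
\[
\log\frac{d\P^N_{\theta_N(h)}}{d\P^N_{\theta_N}}=h^\top S(0)-\tfrac12h^\top\II h+o_\P(1),\qquad S(0)\overset{\mathcal L}{\to}\NN(0,\II).
\]
Here $\II$ is invertible, and $R_N^{-1}(\theta_N(h)-\theta_N)\to Lh$. Under these conditions the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} states that
\[
\sup_{F\subset\R^3\text{ finite}}\liminf_N\max_{h\in F}\E_{\theta_N(h)}\Psi\bigl(R_N^{-1}(T_N-\theta_N(h))\bigr)\ge\int\Psi\,d\NN(0,L\II^{-1}L^\top).
\]
This is a contradiction.

For attainment, let $R_N^{-1}(\theta'_N-\theta_N)$ be bounded. By Lemma \ref{Lrho}, $\theta'_N$ satisfies \eqref{C} and its rate matrix is $(\Id+o(1))R_N$. In view of (i), it suffices to check that $V_N^*$ changes by $o(1)$ when $\theta_N$ is replaced by $\theta'_N$. In a sparse scheme this follows from the explicit limit. In a regular scheme, $\theta'_N=\theta_N(h_N)$ with $h_N$ bounded, and Lemmas \ref{Lchart}(c) and \ref{Lscore}(i) apply. In a dense scheme the same holds after multiplying $\sigma^2$ by a factor tending to $1$, which only multiplies the first row and column of $I_N^{-1}$ by that factor.
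\end{proof}

\section{Conclusions}\label{S6}

The variances of differences of any three distinct orders determine the noise parameters of a tfBm, whatever the sampling step. The estimator of \cite{EN} therefore needs no restriction on the parameters or on a fixed step. For varying steps, condition \eqref{C} is both what a three-moment estimator requires and what any method requires. Under it, $\widehat\mu$ and $\theta_N^*$ are asymptotically efficient. Irregular designs and the tfBm of the second kind are not covered here.

\section*{Appendix A. Technical lemmas}

\begin{lemma}\label{Lrho}
There is a $C^2$ function $r$ on $(0,\infty)\times[0,\infty)$ such that
\[
\log\rho(H,x)=-x+(H-1/2)\log x+r(H,1/x)\qquad(x>0).
\]
Consequently, as $\xi\to\infty$ with $H$ in a compact subset of $(0,\infty)$,
\[
\rho_1\asymp\xi^{H-1/2}e^{-\xi},\qquad\rho_2\asymp\xi^{1/2-H}\rho_1^2,\qquad\sum_{k\ge3}k^2\rho_k=o(\rho_2).
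\]
\end{lemma}

\begin{proof}
By \eqref{rho},
\[
e^{r(H,y)}=\frac{2^{H-1/2}}{\Gamma(2H)}\int_0^\infty e^{-u}u^{H-1/2}(1+uy/2)^{H-1/2}du.
\]
This is positive and can be differentiated under the integral sign up to $y=0$. The first two estimates follow, and so does the bound $\rho_k/\rho_2\le Ck^Ce^{-(k-2)\xi}$, which gives the third.
\end{proof}

\begin{lemma}\label{Lquad}
Let $G$ be a standard Gaussian vector. For symmetric $D$, the $L^4$ norm of $G^\top DG-\tr D$ is at most $C\|D\|_F$. If $Y_N$ is a vector of a fixed number of such forms, each with $\|D\|_F=\OO(1)$ and $\|D\|\to0$, then $Y_N\approx\NN(0,\Cov Y_N)$.
\end{lemma}

\begin{proof}
The cumulant of order $j\ge2$ is $2^{j-1}(j-1)!\tr D^j$, and $|\tr D^j|\le\|D\|^{j-2}\|D\|_F^2$. This gives the moment bound. Applied to linear combinations, it gives the normal limit by the Cram\'er--Wold device.
\end{proof}

Part (ii) of the next lemma is a discrete counterpart of a standard bound in the theory of equivalent Gaussian measures; see the discussion of Theorem 1 in \cite{Ca1}.

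\begin{lemma}\label{Lcomp}
{\rm(i)} For $\chi\in C_c^\infty(\R)$, let $F_\chi(\omega)=\sum_k\chi(k/N)e^{ik\omega}$. For every $j$ we have $|F_\chi(\omega)|\le C_jN(1+N|\omega|)^{-j}$ on $[-\pi,\pi]$.

{\rm(ii)} Let $N\alpha\to\infty$, and let $P_1,\dots,P_n$ be linear combinations of $1,e^{i\omega},\dots,e^{iN\omega}$ with $\av{P_j\overline{P_k}f}=\delta_{jk}$. For bounded $\phi$, the matrix $D=(\av{\phi P_j\overline{P_k}f})_{j,k}$ satisfies
\[
\|D\|\le\sup|\phi|,\qquad\|D\|_F^2\le CN\av{|\phi|^2}.
\]
\end{lemma}

\begin{proof}
Part (i) follows from Poisson summation and the rapid decay of the Fourier transform of $\chi$.

In (ii), $D$ represents a compression of multiplication by $\phi$. This gives the first bound, and Bessel's inequality gives $\|D\|_F^2\le\av{|\phi|^2f\sum_j|P_j|^2}$. Choose $\chi=1$ on $[0,1]$. Every $P$ in the span of the $P_j$ satisfies $P(\omega)=\av{F_\chi\,P(\omega-\cdot)}$. By the Cauchy--Schwarz inequality, (i) and \eqref{temper},
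\[
|P(\omega)|^2\le\av{|P|^2f}\,\av{|F_\chi|^2/f(\omega-\cdot)}\le CN\av{|P|^2f}/f(\omega).
\]
Taking $P=\sum_j\overline{P_j(\omega)}P_j$ yields $f\sum_j|P_j|^2\le CN$.
\end{proof}

\section*{Appendix B}

\subsection*{B1. Global injectivity of the moment map}

We have $\gamma_k=\frac A{2\pi}\int_\R e^{ik\omega}(\xi^2+\omega^2)^{-H-1/2}d\omega$. Insert $x^{-H-1/2}=\Gamma(H+1/2)^{-1}\int_0^\infty u^{H-1/2}e^{-ux}du$, integrate in $\omega$ and substitute $t=1/(4u)$. This gives the familiar mixture formula
\[
\gamma_k=\int_0^\infty e^{-k^2t}\nu_\theta(t)\,dt,\qquad\nu_\theta(t)=A\,c(H)\,t^{-H-1}e^{-\xi^2/(4t)},\qquad c(H)=\frac{4^{-H}}{2\sqrt\pi\,\Gamma(H+1/2)}.
\]
Write $s^p=\sum_{k\ge0}c_{p,k}\cos k\omega$, where
\begin{equation}\label{cpk}
c_{p,0}=\binom{2p}p,\qquad c_{p,k}=2(-1)^k\binom{2p}{p+k}\quad(k\ge1).
\end{equation}
With $\varphi_p(t)=\sum_kc_{p,k}e^{-k^2t}$ we obtain
\begin{equation}\label{mix}
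m_p=\int_0^\infty\varphi_p(t)\nu_\theta(t)\,dt.
\end{equation}
From $(s')^2=s(4-s)$ and $s''=2-s$ we get $(s^p)''=2p(2p-1)s^{p-1}-p^2s^p$. Comparing Fourier coefficients, and using $s(0)=0$,
\begin{equation}\label{ode}
\varphi_0=1,\qquad\varphi_p'+p^2\varphi_p=2p(2p-1)\varphi_{p-1},\quad\varphi_p(0)=0\quad(p\ge1).
\end{equation}
In particular, $0\le\varphi_p(t)\le C_p\min(t^p,1)$. By \eqref{ode} the $\varphi_p$ are successive convolutions of exponentials, which is the setting of \cite{KP}. We need strict positivity, so we give a direct proof.

\begin{lemma}\label{LTP}
For integers $0\le p_1<\dots<p_n$ and reals $0<t_1<\dots<t_n$, we have $\det[\varphi_{p_i}(t_j)]>0$.
\end{lemma}

\begin{proof}
We use induction on $n+p_1+\dots+p_n$, the empty determinant being $1$. For $x\ge0$, put $d_p(x)=\det[\varphi_{p_i}(x+t_j-t_1)]$. Let $p^{(i)}$ be $p=(p_1,\dots,p_n)$ with $p_i$ lowered by one. Differentiating row by row and using \eqref{ode},
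\[
d_p'+\Bigl(\sum_ip_i^2\Bigr)d_p=\sum_{i:\,p_i\ge1}2p_i(2p_i-1)\,d_{p^{(i)}}.
\]
For $x>0$, each determinant on the right either has two equal rows or is positive by induction.

If $p_1\ge1$, then $d_p(0)=0$ and the term $i=1$ is strictly positive. If $p_1=0$, the first column at $x=0$ is $(1,0,\dots,0)^\top$, so $d_p(0)=\det[\varphi_{p_i}(t_j-t_1)]_{i,j\ge2}>0$ by induction. In both cases, integrating the differential equation gives $d_p(t_1)>0$.
\end{proof}

\begin{lemma}\label{Linj}
For every $\alpha>0$ and $0\le p_1<p_2<p_3$, the map $m=(m_{p_1},m_{p_2},m_{p_3})$ is a smooth diffeomorphism of $\Theta$ onto an open set.
\end{lemma}

\begin{proof}
Let $\eta(t)=(1,\log t,1/t)$. By Rolle's theorem, a nontrivial combination of these functions has at most two positive zeros. Hence $\det[\eta_j(t_k)]$ has a constant strict sign on the connected set $0<t_1<t_2<t_3$. For a positive function $\nu$ with $\int|\eta|\nu<\infty$, put $\mathbf J[\nu]=(\int\varphi_{p_i}\eta_j\nu)_{i,j}$. The composition formula for determinants \cite{Ka} and Lemma \ref{LTP} give
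\begin{equation}\label{comp}
\det\mathbf J[\nu]=\int_{0<t_1<t_2<t_3}\det[\varphi_{p_i}(t_k)]\,\det[\eta_j(t_k)]\prod_{k=1}^3\nu(t_k)\,dt_k\ne0.
\end{equation}

Now $\nu_\theta=e^{\beta\cdot\eta}$ with $\beta=(\log(Ac(H)),-H-1,-\xi^2/4)$. The map $\theta\mapsto\beta$ is a diffeomorphism of $\Theta$ onto the convex set $\R\times(-\infty,-1)\times(-\infty,0)$. By \eqref{mix}, the Jacobian of $m$ with respect to $\beta$ is the invertible matrix $\mathbf J[\nu_\theta]$. Since $\mathbf J$ is linear in $\nu$,
\[
m(\beta')-m(\beta)=\mathbf J[\bar\nu](\beta'-\beta),\qquad\bar\nu=\int_0^1e^{(\beta+u(\beta'-\beta))\cdot\eta}\,du>0.
\]
By \eqref{comp}, this vanishes only if $\beta'=\beta$. The inverse function theorem completes the proof.
\end{proof}

\subsection*{B2. Local coordinates}

We use the following fact twice. Suppose that smooth maps $\Phi_N$ satisfy $\Phi_N(0)=0$ and $\nabla\Phi_N\to M$ uniformly on bounded sets, with $M$ invertible. Then on any fixed ball, for large $N$, $\Phi_N$ has a smooth inverse, which converges to $y\mapsto M^{-1}y$ in $C^1$. This follows by applying the contraction principle to $h\mapsto h-M^{-1}(\Phi_N(h)-y)$.

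\begin{lemma}\label{Lchart}
Assume \eqref{C}. There are smooth maps $h\mapsto\theta_N(h)$ with $\theta_N(0)=\theta_N$, defined on any fixed ball of $\R^3$ for large $N$, with the following properties. Here $f_h$ is the spectral density at $\theta_N(h)$, and all estimates are uniform for bounded $h$.
\begin{itemize}
\item[\rm(a)] There are functions $g_N\ge0$ with $\sup g_N\to0$ and $N\av{g_N^2}=\OO(1)$ such that $|\partial_hf_h|\le Cg_Nf$ and $|\partial_h^2f_h|\le o(1)g_Nf$.
\item[\rm(b)] For each admissible triple, $E_N^{-1}\partial_h[v(\theta_N(h))]$ converges to a constant invertible matrix $M$.
\item[\rm(c)] $R_N^{-1}\partial_h\theta_N(h)$ converges to a constant matrix $L$. In a sparse scheme, $L=-(\kappa,1,1)^\top(0,0,1)$. Otherwise $L$ has no zero row.
\item[\rm(d)] If the triple is admissible and $y_N$ is bounded, then for large $N$ we have $v(\theta_N)+E_Ny_N=v(\theta_N(h_N))$ with $h_N=M^{-1}y_N+o(1)$.
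\end{itemize}
\end{lemma}

\begin{proof}
Part (d) follows from (b) and the fact above. We prove (a)--(c) in each case.

\medskip\noindent\emph{Regular schemes.} Take $\theta_N(h)=\theta_N+h/\sqrt N$ and $g_N=N^{-1/2}$. The function \eqref{f} is positive and jointly smooth in $(\theta,\alpha,\omega)$. This gives (a)--(c) with $L=\Id$, and $M$ is invertible by Lemma \ref{Linj}.

\medskip\noindent\emph{Dense schemes.} Define $\theta_N(h)$ by adding $(h_1/\sqrt N,\,h_2/\sqrt N,\,h_3/\sqrt{N\xi})$ to $(\log A,H,\log\xi)$. On $[-\pi,\pi]$ put
\[
\Lambda_1=1+|\log(\xi^2+\omega^2)|,\qquad\Lambda_2=\frac{\xi^2}{\xi^2+\omega^2},\qquad g_N=\frac{\Lambda_1}{\sqrt N}+\frac{\Lambda_2}{\sqrt{N\xi}}.
\]
We have $\av{\Lambda_1^2}=\OO(1)$, $\av{\Lambda_2^2}=\OO(\xi)$ and $\sup\Lambda_1=\OO(\log N)$. So $g_N$ has the required size. Termwise differentiation of \eqref{f} gives
\[
|\partial_H^i\partial_{\log\xi}^jf|\le C\Lambda_1^i\Lambda_2^{\min(j,1)}f\qquad(i+j\le2).
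\]
Therefore $|\partial_hf_h|\le Cg_Nf_h$ and $|\partial_h^2f_h|\le C(\sup g_N)g_Nf_h$. The first bound implies that $f_h/f\to1$ uniformly, and (a) follows.

The variance $m_0=\gamma_0$ is $A\xi^{-2H}$ times a smooth positive function of $H$. Since $\sqrt\xi\log\xi\to0$, the first row in (b) tends to $(0,0,-2H_\infty)$. For $q\in\{p,p+1\}$, put
\[
n_q(H)=c(H)\int_0^\infty\varphi_q(t)t^{-H-1}dt.
\]
By \eqref{mix} and dominated convergence, $m_q/A\to n_q(H_\infty)$ and $\partial_H(m_q/A)\to n_q'(H_\infty)$. Choose $b$ with $1/4<b<\min(1,p-H_\infty)$. Using $xe^{-x}\le x^b$ in \eqref{mix}, we get $\partial_{\log\xi}(m_q/A)=\OO(\xi^{2b})=o(\sqrt\xi)$. Thus, with all entries evaluated at $H_\infty$,
\[
M=\begin{pmatrix}0&0&-2H_\infty\\ n_p&n_p'&0\\ n_{p+1}&n_{p+1}'&0\end{pmatrix}.
\]
The order two version of \eqref{comp} shows that
\[
n_pn_{p+1}'-n_p'n_{p+1}=-c(H)^2\int_{0<t_1<t_2}\det[\varphi_{p+i-1}(t_j)]\,\log(t_2/t_1)\,(t_1t_2)^{-H-1}dt_1dt_2.
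\]
This is negative by Lemma \ref{LTP}, which proves (b).

Finally, $\log\sigma^2=\log A-2\log\Gamma(H+1/2)+2H\log(1/\alpha)$. So (c) holds, and the rows of $L$ are $(0,2\sigma_\infty^2,0)$, $(0,1,0)$ and $(0,0,\sqrt{\lambda_\infty})$.

\medskip\noindent\emph{Sparse schemes.} We choose $\theta_N(h)$ so that
\begin{equation}\label{sparsechart}
\gamma_0(h)=\gamma_0(1+h_1/\sqrt N),\qquad\rho_1(h)=\rho_1+h_2/\sqrt N,\qquad\rho_2(h)=\rho_2+h_3/\sqrt N.
\end{equation}
To construct it, put $\ell_k(u)=\log\rho\bigl(H+u_1/\log\xi,\,k(\xi+u_2)\bigr)$. By Lemma \ref{Lrho}, uniformly for bounded $u\in\R^2$,
\[
\nabla\ell_k\to(1,-k)\ \text{ for each }k,\qquad|\nabla\ell_k|+|\nabla^2\ell_k|\le Ck\ \text{ for all }k\ge1.
\]
Hence $\Phi_N(u)=(\ell_k(u)-\ell_k(0))_{k=1,2}$ has a local inverse with bounded second derivatives, whose Jacobian tends to $\left(\begin{smallmatrix}2&-1\\1&-1\end{smallmatrix}\right)$. Let $\delta=1/(\sqrt N\rho_2)$, which tends to zero by \eqref{C}, and set
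\[
u(h)=\Phi_N^{-1}\bigl(\log(1+\delta h_2\rho_2/\rho_1),\ \log(1+\delta h_3)\bigr).
\]
Take $H(h)=H+u_1(h)/\log\xi$ and $\lambda(h)=\lambda+u_2(h)/\alpha$, and determine $\sigma^2(h)$ from $\gamma_0(h)$. Then \eqref{sparsechart} holds. As $\rho_2/\rho_1\to0$,
\[
\delta^{-1}\partial_hu_j\to(0,0,-1)\quad(j=1,2),\qquad\partial_h^2u=\OO(\delta^2).
\]
Part (c) now follows from $\log\sigma^2=\log\gamma_0+2H\log(2\lambda)-\log\Gamma(2H)$, the duplication formula $2\psi(2H)=\psi(H)+\psi(H+1/2)+2\log2$, and the fact that $N^{-1/2}$ and $\delta/\alpha$ are both $o(\delta/\log\alpha)$.

By the chain rule and Lemma \ref{Lrho},
\[
\sum_{k\ge3}\bigl(|\partial_h\rho_k(h)|+|\partial_h^2\rho_k(h)|\bigr)\le C\delta\sum_{k\ge3}k^2\rho_k(h)=o(\delta\rho_2)=o(N^{-1/2}).
\]
Since $f_h=\gamma_0(h)\bigl(1+2\sum_{k\ge1}\rho_k(h)\cos k\omega\bigr)$, we obtain, uniformly in $\omega$,
\begin{equation}\label{sparsederiv}
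\sqrt N\,\partial_hf_h\to f_\infty\cdot(1,\,2\cos\omega,\,2\cos2\omega),\qquad\sqrt N\,\partial_h^2f_h\to0.
\end{equation}
This proves (a) with $g_N=N^{-1/2}$. It also gives the convergence in (b), where $M_{ij}/f_\infty$ is the coefficient of $\cos((j-1)\omega)$ in $w_i$.

To prove invertibility we may take $w_i=s^{p_i}$. By \eqref{cpk}, after rescaling rows and columns, the rows of $M$ are
\[
\bigl((p+1)(p+2),\ p(p+2),\ p(p-1)\bigr),\qquad p=p_1,p_2,p_3.
\]
These three polynomials form a basis of the polynomials of degree at most two. No nontrivial combination of them vanishes at three points, so $M$ is invertible.
\end{proof}

\subsection*{B3. Expansion of the score}

Consider the vectors $\mathbf W$, $\mathbf X=(Z_k-Z_0)_{1\le k\le N}$ and $\mathbf Z=(Z_k)_{0\le k\le N}$. Each is a linear function of the next, and their dimensions are $N-1$, $N$ and $N+1$. When $\mu$ is known, the data are equivalent to $\mathbf X$.

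\begin{lemma}\label{Lscore}
Assume \eqref{C}. Let $S(h)$ and $\II(h)$ be the score and Fisher information with respect to $h$ of any one of these vectors.
\begin{itemize}
\item[\rm(i)] Under $\theta_N$ we have $S(0)\approx\NN(0,\II(0))$. Uniformly for bounded $h$,
\[
\II(h)=\II(0)+o(1),\qquad S(h)=S(0)-\II(0)h+o_\P(1).
\]
\item[\rm(ii)] The three versions of $\II(0)$ differ by $o(1)$.
\item[\rm(iii)] The eigenvalues of $\II(0)$ stay away from zero. So do those of $E_N^{-1}\Omega_NE_N^{-1}$, for each admissible triple.
\item[\rm(iv)] In a sparse scheme, $\II(0)\to\diag(1/2,1,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose linear forms $G_1,\dots,G_{N+1}$ in $\mathbf Z$, orthonormal under $\theta_N$, such that the first $N-1$ span the coordinates of $\mathbf W$ and the first $N$ span those of $\mathbf X$. Let $G=(G_1,\dots,G_n)$, where $n$ is the relevant dimension. Under $\theta_N(h)$, the covariance of $G$ is $\Sigma_h=(\av{P_j\overline{P_k}f_h})_{j,k}$, where $P_j$ is the trigonometric polynomial with the coefficients of $G_j$. In particular $\Sigma_0=\Id$. Lemmas \ref{Lcomp}(ii) and \ref{Lchart}(a) give, uniformly for bounded $h$,
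\begin{equation}\label{Sig}
\|\partial_i\Sigma_h\|\to0,\qquad\|\partial_i\Sigma_h\|_F=\OO(1),\qquad\|\partial_i\partial_j\Sigma_h\|_F\to0.
\end{equation}
Hence $\|\Sigma_h-\Id\|\to0$ and $\|\Sigma_h-\Id-\sum_jh_j\partial_j\Sigma_0\|_F\to0$.

(i) Put $D_i(h)=\Sigma_h^{-1}(\partial_i\Sigma_h)\Sigma_h^{-1}$. Then $\II_{ij}(h)=\frac12\tr(D_i(h)\partial_j\Sigma_h)$ and
\[
S_i(h)=\tfrac12\bigl(G^\top D_i(h)G-\tr D_i(h)\bigr)-\tfrac12\tr\bigl(D_i(h)(\Sigma_h-\Id)\bigr).
\]
By \eqref{Sig} and the product rule, $\|\partial_jD_i(h)\|_F\to0$. Therefore $\II(h)=\II(0)+o(1)$, and the second term of $S_i(h)$ is $-(\II(0)h)_i+o(1)$. By Lemma \ref{Lquad}, the gradient of the first term tends to zero in $L^4$, uniformly for bounded $h$. On a ball of $\R^3$ centered at $0$, Morrey's inequality gives $\sup|\phi-\phi(0)|^4\le C\int|\nabla\phi|^4$. So the first term equals $S_i(0)+o_\P(1)$, uniformly on the ball. Lemma \ref{Lquad} also gives the normal approximation for $S(0)$.

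(ii) We have $\II_{ij}(0)=\frac12\tr(\partial_i\Sigma_0\,\partial_j\Sigma_0)$. Deleting the last row and column of both matrices changes this by at most $\|\partial_i\Sigma_0\|\,\|\partial_j\Sigma_0\|$, which tends to zero.

(iii) Work with $\mathbf Z$, take an admissible triple and put $Y=E_N^{-1}\widetilde v$. Differentiating $\E_{\theta_N(h)}Y=E_N^{-1}v(\theta_N(h))$ at $h=0$ shows that $\Cov(Y,S(0))\to M$. Uniformly over unit vectors $x$, the Cauchy--Schwarz inequality gives
\[
|Mx|^2+o(1)\le\tr(\Cov Y)\;x^\top\II(0)x,\qquad|M^\top x|^2+o(1)\le\tr\II(0)\;x^\top(\Cov Y)x.
\]
Both traces are bounded and $M$ is invertible, which proves the claim.

(iv) Again work with $\mathbf Z$. Its covariance matrix is $f_\infty\Id+o(1)$ in operator norm. By \eqref{sparsederiv}, $\sqrt N/f_\infty$ times its derivatives equal, up to $o(1)$ in operator norm, the Toeplitz matrices with symbols $(\phi_1,\phi_2,\phi_3)=(1,2\cos\omega,2\cos2\omega)$. Hence $\II_{ij}(0)\to\frac12\av{\phi_i\phi_j}$, as stated.
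\end{proof}

\end{document}
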